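# Structural Controllability with Dependent Parameters of Rank at Most $r$: A Graphical Characterization for $r$ or More Switching Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized matrix pair is structurally controllable if some value of its parameters makes it controllable. Liu and Morse characterized this property, algebraically and graphically, when each parameter multiplies a binary matrix of rank one. In this paper each parameter may multiply any real matrix of rank at most $r$, and the controller may switch among $d$ values of the parameter vector. For $d\ge r$, it is proved that controllability can be achieved if and only if the $d$ modes together have full generic rank and the pair is irreducible in every basis. An equivalent graphical condition is given. The case $r=d=1$ contains the theorem of Liu and Morse, and the criterion fails whenever $d<r$. For a pair which is irreducible in every basis, the least number of modes needed lies between $\Delta$ and $\Delta+r-1$, where $\Delta$ is a Hall-type number computable from rational data in deterministic polynomial time.

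## I. Introduction

Structural controllability was introduced by Lin [1] for matrix pairs whose nonzero entries are independent parameters, and was extended to several inputs by Shields and Pearson [2]. Such a pair can fail to be structurally controllable for only two reasons: its generic rank is too small, or some states cannot be reached from the inputs. Corfmat and Morse [3] gave algebraic conditions for the case when a parameter occurs in several entries but has a coefficient matrix of rank one. Liu and Morse [4] showed that Lin's two conditions remain decisive when these rank-one matrices are binary, and expressed both on a colored graph. Zhang and Zhou [5] extended the rank-one theory to linear fractional parameterizations.

Much less is known for higher ranks. Anderson and Hong [6] treat general matrix nets algebraically, and graphical results exist for special classes such as symmetric networks [7]. It is shown in [5] that a deterministic polynomial-time test for unrestricted ranks would imply circuit lower bounds which are not known.

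A separate line of work lets the system switch among several modes. For independent entries, Liu, Lin and Chen [8] stated a rank and reachability criterion whose proof was completed by Zhang, Xia and Li [9]. Ensembles which switch within one sparsity pattern are studied in [10]. In these works, too, every coefficient matrix has rank one.

This paper shows that the two-condition criterion holds for every rank, provided the number of modes is at least that rank.

### A. Linear Parameterization

The pairs considered are of the form
$$
[A(p)\ \ B(p)]=M(p)=\sum_{k\in\mathbf q}p_kM_k,\qquad M_k=[A_k\ \ B_k], \tag{1}
$$
where $\mathbf q=\{1,\dots,q\}$ and the $M_k$ are nonzero real $n\times(n+m)$ matrices. Throughout,
$$
r=\max_{k\in\mathbf q}\operatorname{rank}M_k .
$$
In [4], $M_k=g_kh_k$ with a binary column $g_k$ and a binary row $h_k$. Neither the rank-one assumption nor the binary assumption is made here. For instance, if each parameter occurs in at most two entries, as in symmetric and skew-symmetric networks, then $r\le2$.

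### B. Graph of $(A,B)$

The graph $\mathbb G$ of $(A,B)$ has *state vertices* $1,\dots,n$ and *input vertices* $n+1,\dots,n+m$. Each nonzero entry $(M_k)_{ij}$ gives an arc from $j$ to $i$ with color $k$ and weight $(M_k)_{ij}$. If the $M_k$ are binary, of whatever rank, all weights are $1$ and may be ignored.

### C. Switching Among Parameter Values

Let $\mathbf d=\{1,\dots,d\}$. A list $P=(p^1,\dots,p^d)$ of parameter vectors determines the system
$$
\dot x=A(p^\sigma)x+B(p^\sigma)u, \tag{2}
$$
in which the controller chooses both the input $u$ and the piecewise constant signal $\sigma$ with values in $\mathbf d$. Call $(A,B)$ *structurally $d$-controllable* if (2) is controllable for some real $P$. For $d=1$ this is ordinary structural controllability.

To see why the number of modes must be tied to the rank, consider
$$
A=p_{r+1}I_r,\qquad B=[p_1\ \cdots\ p_r]^{\mathsf T}. \tag{3}
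$$
This pair has binary coefficient matrices and full generic rank, and the vectors $B(p)$ fill the state space. Yet starting from the origin, (2) never leaves the span of $B(p^1),\dots,B(p^d)$. The pair is structurally $d$-controllable exactly when $d\ge r$.

### D. Problem Formulation and Organization

The problem is to determine how many modes make generic rank and irreducibility decisive for every pair (1). The answer turns out to be exactly $r$, whatever $n$, $m$ and $q$ are. No characterization is claimed for $d<r$, and in particular none for time-invariant systems with $r\ge2$. Section II contains definitions, Section III the results, and Section IV the proofs.

## II. Preliminaries

### A. Terminology

A property holds for *generic* values of a vector if it holds outside a proper algebraic set. The *generic rank* of a polynomial matrix, written $\operatorname{grk}$, is the largest rank it attains. It is the same for real and for complex values of the variables. Unit vectors are denoted by $e_j$.

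Chevalley's theorem [11] will be used in the following form. A subset of $\mathbb C^N$ defined from polynomial equations by finitely many Boolean operations and quantifiers over complex variables is *constructible*. A constructible set either lies in a proper algebraic set or contains the complement of one.

### B. Graphical Concepts

A *$d$-layered cover* of $\mathbb G$ consists of $n$ arcs, one entering each state vertex, each assigned to a layer in $\mathbf d$, such that arcs in the same layer have distinct start vertices. List the arcs lexicographically by layer and start vertex. Their end vertices then form a permutation of $1,\dots,n$. The *value* of the cover is the sign of this permutation times the product of the arc weights. Two covers are *similar* if, in each layer, they have the same start vertices and the same colors, counted with multiplicity.

A *walk family* is an ordered list of $n$ walks of length at most $n$ which start at input vertices and end at distinct state vertices. Its *value* is the sign of the permutation formed by the end vertices times the product of the weights of all arcs traversed, with repetitions. Two walk families are *similar* if corresponding walks have the same start vertex and the same sequence of colors.

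A similarity class of either kind is *unbalanced* if the values of its members have nonzero sum. For binary $M_k$, this says that the numbers of even and odd members differ. The idea of an unbalanced class is taken from [4], whose multi-colored subgraphs are the $1$-layered covers with no repeated color.

### C. Algebraic Concepts

The *controllable space* of a finite family of pairs $[A_a\ B_a]$ is the smallest subspace which contains the image of every $B_a$ and is invariant under every $A_a$. It is spanned by the vectors
$$
A_{a_\ell}\cdots A_{a_2}B_{a_1}e_j,\qquad 1\le\ell\le n,\quad 1\le j\le m. \tag{4}
$$
The family is *controllable* if this subspace is the whole state space.

**Proposition 1** [12]**.** *A continuous-time switched linear system, with freely chosen input and switching signal, is controllable if and only if the family of its modes is controllable.*

Controllability of (2) is therefore a rank condition on a matrix which is polynomial in $P$. If it holds for one complex $P$, it holds for generic real $P$.

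In [4], $(A,B)$ is called *irreducible* if no permutation matrix $T$ gives, for all $p$,
$$
TA(p)T^{-1}=\begin{bmatrix}*&0\\ *&*\end{bmatrix},\qquad TB(p)=\begin{bmatrix}0\\ *\end{bmatrix},
$$
with both block rows nonempty. Call $(A,B)$ *strongly irreducible* if the family $(M_1,\dots,M_q)$ is controllable. Equivalently, $B(p)$ is not identically zero and no constant invertible $T$ gives this form. This is what is meant by irreducibility in every basis. For $r\ge2$ permutations are not enough: the pair $A=p_1I_2$, $B=[p_2\ p_2]^{\mathsf T}$ is irreducible and has full generic rank, but no switching makes it controllable.

For a subspace $\mathcal W\subset\mathbb C^{1\times n}$ put
$$
\Gamma(\mathcal W)=\sum_{k\in\mathbf q}\mathcal WM_k .
$$
This is the linear analogue of the set of in-neighbors of a set of vertices. The *dilation number* $\Delta$ is the least integer such that
$$
\dim\mathcal W\le\Delta\dim\Gamma(\mathcal W)\quad\text{for all }\mathcal W. \tag{5}
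$$
For a strongly irreducible pair, $\mathcal W\ne0$ implies $\Gamma(\mathcal W)\neq0$, so $1\le\Delta\le n$.

## III. Main Result

The result to be generalized is the following.

**Proposition 2** [4, Theorem 1]**.** *Suppose that every $M_k$ is binary and has rank one. The following are equivalent.*

*(i) $(A,B)$ is structurally controllable.*

*(ii) $\operatorname{grk}M(p)=n$ and $(A,B)$ is irreducible.*

*(iii) $\mathbb G$ has an unbalanced similarity class of multi-colored subgraphs and a spanning forest rooted at the input vertices.*

*In (iii), the forest may be replaced by a spanning disjoint union of cactus graphs rooted at the input vertices.*

The main result removes both assumptions on the $M_k$.

**Theorem 1.** *Let $(A,B)$ be given by (1), and let $d\ge r$. The following are equivalent.*

*(i) $(A,B)$ is structurally $d$-controllable.*

*(ii) $\operatorname{grk}[M(p^1)\ \cdots\ M(p^d)]=n$ and $(A,B)$ is strongly irreducible.*

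*(iii) $\mathbb G$ has an unbalanced similarity class of $d$-layered covers and an unbalanced similarity class of walk families.*

The hypothesis $d\ge r$ cannot be weakened for any $r$. The pair (3) satisfies (ii) for all $d\ge1$ and violates (i) for all $d<r$.

Proposition 2 is the binary case of $r=d=1$. Indeed, the minors of $M(p)$ then have degree at most one in each parameter, so every unbalanced class of covers consists of multi-colored subgraphs. It remains to compare strong irreducibility with the existence of a spanning forest, which is equivalent to irreducibility [4, Proposition 1]. A walk family reaches every state vertex, so it yields a forest. Conversely, given a forest, each color $k$ is the last color of some walk from an input vertex. The corresponding product of the form (4) is a multiple of $g_k$, and it is nonzero because no entry is negative. Under the rank condition the $g_k$ span $\mathbb R^n$, so the pair is strongly irreducible.

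As an example of Theorem 1, take (3) with $r=d=2$. The two self-loops, placed in one layer, form a cover which is alone in its class. The two arcs leaving the input vertex form a walk family which is alone in its class. Hence two modes suffice.

The next theorem replaces the generic rank by a quantity which can be computed efficiently.

**Theorem 2.** *Let $(A,B)$ be given by (1) and be strongly irreducible. The least $d$ for which it is structurally $d$-controllable, denoted by $\kappa$, satisfies*
$$
\Delta\le\kappa\le\Delta+r-1 .
$$
*For every $r$, each bound is attained by some pair. If the $M_k$ are rational, strong irreducibility can be decided and $\Delta$ can be computed in deterministic polynomial time.*

A pair which is not strongly irreducible is not structurally $d$-controllable for any $d$. Thus Theorem 2 determines the required number of modes, whenever it is finite, to within $r-1$.

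The method also covers modes with different structures, and parameterizations with a known constant part.

**Theorem 3.** *Let $(A,B)$ be given by (1).*

*(a) For each $k$ let $\mathcal D_k\subset\mathbf d$ have at least $r$ elements, and require that $p^i_k=0$ for $i\notin\mathcal D_k$. With $P$ so restricted, statements (i) and (ii) of Theorem 1 are still equivalent.*

*(b) Let $M_0=[A_0\ B_0]$ be a real matrix of any rank, and let $d\ge r+1$. The family $(M_0+M(p^i))_{i\in\mathbf d}$ is controllable for some real $P$ if and only if $(M_0,M_1,\dots,M_q)$ is controllable and, for each eigenvalue $\lambda$ of $A_0$,*
$$
\operatorname{grk}\big[\,M_0+M(p^1)-[\lambda I\ \ 0]\ \ \cdots\ \ M_0+M(p^d)-[\lambda I\ \ 0]\,\big]=n. \tag{6}
$$
*For every $r\ge2$, this equivalence can fail when $d=r$.*

The rank and reachability criterion of [8], [9] is the case of (a) in which every $M_k$ is a matrix unit and every $\mathcal D_k$ is a singleton.

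## IV. Analysis

Most of the work lies in the implication (ii)$\Rightarrow$(i) of Theorem 1, which is treated first. The graphical condition and Theorems 2 and 3 follow in that order. All spaces are complex from now on, as Proposition 1 and the remark after it permit.

### A. Proof of Theorem 1, (i)$\iff$(ii)

The rank-one theory distinguishes fixed uncontrollable eigenvalues from those which move with the parameters [3], [5], [6]. The same distinction is made here, with eigenvalues replaced by families of matrices. The key step, Lemma 2, shows that these families cannot move when there are enough modes.

Put $\nu=n+m$. In this subsection, append $m$ zero rows to every $n\times\nu$ matrix to make it square. Let $\mathcal U$ be the span of the last $m$ unit vectors of $\mathbb C^\nu$. For a finite family $\mathbf N=(N_a)$ and a subspace $\mathcal V$, let $\langle\mathbf N|\mathcal V\rangle$ be the smallest subspace containing $\mathcal V$ and invariant under all $N_a$. Then $\mathbf N$ is controllable if and only if $\langle\mathbf N|\mathcal U\rangle=\mathbb C^\nu$.

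A family $Y=(Y_a)$ of $\mu\times\mu$ matrices, $\mu\ge1$, is *simple* if its only common invariant subspaces are $0$ and $\mathbb C^\mu$. Two families are *isomorphic* if one change of basis carries one to the other. A simple family $Y$ is an *uncontrollable factor* of $\mathbf N$ if some nonzero matrix $\Psi$ satisfies
$$
\Psi N_a=Y_a\Psi\ \text{ for all }a,\qquad \Psi\,\mathcal U=0. \tag{7}
$$
Three elementary facts will be used.

- **(F1)** A nonzero solution of the equations $\Psi N_a=Y_a\Psi$ has full row rank, since its image is invariant under $Y$. In particular, $\mu\le\nu$.
- **(F2)** $\mathbf N$ is uncontrollable if and only if it has an uncontrollable factor. In one direction, take the quotient by a maximal proper invariant subspace containing $\mathcal U$. In the other, consider $\ker\Psi$. By the Jordan–Hölder theorem there are finitely many such factors up to isomorphism.
- **(F3)** If $\mathbf N$ depends affinely on a vector, the values of that vector for which a given $Y$ is an uncontrollable factor form an algebraic set. This is because (7) is a homogeneous linear system in $\Psi$.

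Associate a letter $y_a$ with each index $a$. A *series* is a formal power series with complex coefficients in these noncommuting letters; see [13]. Write $N[y]=\sum_aN_ay_a$, and define $Y[y]$ likewise. The coefficient of $y_{a_1}\cdots y_{a_\ell}$ in $(I-N[y])^{-1}$ is $N_{a_1}\cdots N_{a_\ell}$. The Frobenius–Schur theorem on the independence of matrix coefficients then reads as follows.

**Proposition 3** [14, §27]**.** *If $Y^1,\dots,Y^c$ are pairwise nonisomorphic simple families, then the entries of the matrices $(I-Y^j[y])^{-1}$, $1\le j\le c$, are linearly independent over $\mathbb C$.*

Four lemmas are needed. The first uses the standard technique of comparing least words, together with a count of suffixes. That count is what links the rank to the number of modes.

**Lemma 1.** *Let $y_1,\dots,y_\delta$ be among the letters. Let $\xi$ be a matrix of series with $\rho$ rows, $1\le\rho\le\delta$, which are linearly independent over $\mathbb C$. For every $t$ outside some proper subspace of $\mathbb C^\delta$, the map*
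$$
\eta\mapsto\eta\,\tau\,\xi,\qquad \tau=t_1y_1+\dots+t_\delta y_\delta,
$$
*is injective on row vectors $\eta$ of $\rho$ series.*

**Proof of Lemma 1:** Introduce a new letter $u_j$ for each column of $\xi$, and identify a row $(f_j)$ with the series $\sum_jf_ju_j$. Order words by length and then lexicographically. Every nonzero series has a least word, and the least word of a product is the concatenation of the least words of the factors. Invertible constant row operations on $\xi$ do not affect the claim. Hence the rows $\xi_1,\dots,\xi_\rho$ may be assumed to have distinct least words $w_1,\dots,w_\rho$.

Call $y_i$ *blocked* if $y_iw_a$ is a suffix of $w_b$ for some $a,b$. For each blocked letter, choose such $a,b$ with $w_b$ as short as possible. Then $w_a$ is the longest proper suffix of $w_b$ among $w_1,\dots,w_\rho$, because a longer one would also end in $y_iw_a$ and be shorter than $w_b$. So $b$ determines $a$, and hence $i$. Moreover, $w_b$ is not a shortest word in the list. At most $\rho-1$ letters are therefore blocked, and some $y_i$ with $i\le\delta$ is not.

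Let $\eta\ne0$, and let $v_a$ be the least word of $\eta_a$ whenever $\eta_a\ne0$. The words $v_ay_iw_a$ are distinct. To see this, suppose $v_ay_iw_a=v_by_iw_b$ with $a\ne b$ and $w_a$ no longer than $w_b$. Then either $w_a=w_b$ or $y_iw_a$ is a suffix of $w_b$, and both are excluded. The least of these words cannot cancel in $\sum_a\eta_ay_i\xi_a$. Thus the map is injective for $\tau=y_i$.

An invertible linear substitution of $y_1,\dots,y_\delta$ is an automorphism of the ring of series. The argument therefore shows that every basis of $\mathbb C^\delta$ contains a vector $t$ for which the map is injective. The remaining vectors cannot span $\mathbb C^\delta$. ∎

**Lemma 2.** *Let $\mathbf N$ be a family whose indices include $1,\dots,\delta$, where $\delta\ge1$. Let $K$ have rank at most $\delta$, and suppose that adjoining $K$ to $\mathbf N$ gives a controllable family. For $t\in\mathbb C^\delta$, let $\mathbf N_t$ be obtained from $\mathbf N$ by replacing $N_i$ with $N_i+t_iK$ for $i\le\delta$. Then, for generic $t$, every uncontrollable factor of $\mathbf N_t$ is an uncontrollable factor of $\mathbf N_{t'}$ for all $t'\in\mathbb C^\delta$.*

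**Proof of Lemma 2:** Define
$$
\mathcal U_0=\mathcal U,\qquad\mathcal R_j=\langle\mathbf N|\mathcal U_j\rangle,\qquad\mathcal U_{j+1}=\mathcal R_j+K\mathcal R_j .
$$
The $\mathcal U_j$ increase strictly until they are invariant under both $\mathbf N$ and $K$, so $\mathcal U_\nu=\mathbb C^\nu$. For $0\le j<\nu$, let the columns of $E_j$ and $G_j$ be bases of $\mathcal U_j$ and $K\mathcal R_j$ respectively, and put
$$
X_j=(I-N[y])^{-1}E_j .
$$
The columns of the coefficients of $X_j$ span $\mathcal R_j$. Hence $KX_j=G_j\xi^{j}$, where $\xi^j$ has $\dim K\mathcal R_j\le\delta$ rows, and these rows are linearly independent over $\mathbb C$. If $K\mathcal R_j=0$, products involving $G_j$ are read as zero.

Call $t\ne0$ *good* if the conclusion of Lemma 1 holds at $t$ for every nonempty $\xi^j$. Generic vectors are good.

Fix a good $t$, with its linear form $\tau$. The first claim is that the families $\mathbf N_{st}$, $s\in\mathbb C\setminus\{0\}$, have only finitely many uncontrollable factors altogether, up to isomorphism. Let $Y$ be one of them, with a nonzero $\Psi$ satisfying (7) for $\mathbf N_{st}$. Choose $j$ such that $\Psi\mathcal U_j=0$ and $\Psi\mathcal U_{j+1}\ne0$. Then
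$$
(I-Y[y])\Psi X_j=\Psi(I-N[y]-s\tau K)X_j=\Psi E_j-s\Psi G_j\tau\xi^j .
$$
Since $\Psi E_j=0$,
$$
\Psi X_j=-s\,(I-Y[y])^{-1}\Psi G_j\,\tau\,\xi^j. \tag{8}
$$
If $\Psi G_j$ were zero, (8) would give $\Psi\mathcal R_j=0$ as well as $\Psi K\mathcal R_j=0$, contrary to the choice of $j$. So $(I-Y[y])^{-1}\Psi G_j$ has a nonzero row. By (8), this row lies in
$$
\mathcal Y_j=\{\eta:\ \eta\tau\xi^j\text{ is a complex linear combination of the rows of }X_j\}.
$$
The space $\mathcal Y_j$ does not depend on $s$ or $Y$, and its dimension is at most $\nu$ because $t$ is good. The entries of the row just found are linear combinations of entries of $(I-Y[y])^{-1}$. By Proposition 3, such rows coming from pairwise nonisomorphic factors are linearly independent. Each $j$ thus accounts for at most $\nu$ isomorphism classes, which proves the claim.

Let $\mathcal B$ be the set of $t$ for which $\mathbf N_t$ has an uncontrollable factor that is not one of $\mathbf N_0$. Since factors have size at most $\nu$, this set is constructible. By (F3), a simple family which is not an uncontrollable factor at $0$ is one at only finitely many points of any line through $0$. With the claim, this shows that $\mathcal B$ meets $\mathbb Ct$ in a finite set whenever $t$ is good. The complement of a proper algebraic set contains a good $t$, and then all but finitely many points of $\mathbb Ct$. So $\mathcal B$ contains no such complement, and it must lie in a proper algebraic set.

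Finally, $\mathbf N_0$ has finitely many uncontrollable factors up to isomorphism. For each of them, the set of $t$ at which it is an uncontrollable factor is algebraic. The conclusion holds for every $t$ outside $\mathcal B$ and outside those of these sets which are proper. ∎

The next lemma is stated generally enough to serve for Theorem 3 as well. Fix $M_0$ and sets $\mathcal D_k\subset\mathbf d$ with $|\mathcal D_k|\ge r$. For $\mathcal S\subset\mathbf q$, let $\mathcal P_{\mathcal S}$ be the space of lists $P$ such that $p^i_k=0$ whenever $k\in\mathcal S$ or $i\notin\mathcal D_k$. For $P\in\mathcal P_{\mathcal S}$ put
$$
\mathbf F_{\mathcal S}(P)=\big(M_0+M(p^1),\dots,M_0+M(p^d);\ M_l,\ l\in\mathcal S\big).
$$
In this auxiliary family, each parameter in $\mathcal S$ has a mode of its own.

**Lemma 3.** *Suppose $\mathbf F_\emptyset(P)$ is uncontrollable for all $P\in\mathcal P_\emptyset$. Then there are a set $\mathcal S\subset\mathbf q$ and a simple family*
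$$
Y=(Y_0,\dots,Y_0;\ Z_l,\ l\in\mathcal S)
$$
*which is an uncontrollable factor of $\mathbf F_{\mathcal S}(P)$ for every $P\in\mathcal P_{\mathcal S}$. If $M_0=0$, then $Y_0=0$.*

**Proof of Lemma 3:** Choose $\mathcal S$ maximal such that $\mathbf F_{\mathcal S}(P)$ is uncontrollable for all $P\in\mathcal P_{\mathcal S}$. Divide the coordinates of $P$ into the blocks $t^k=(p^i_k)_{i\in\mathcal D_k}$, $k\notin\mathcal S$.

Fix $k\notin\mathcal S$. By maximality, $\mathbf F_{\mathcal S\cup\{k\}}$ is controllable for some, and hence for generic, values of the other blocks. For such values, Lemma 2 applies to the family $\mathbf F_{\mathcal S}$ at $t^k=0$, with $K=M_k$ and with $\mathcal D_k$ as the distinguished indices.

Consider the constructible set of $P$ at which some uncontrollable factor ceases to be one after some change of $t^k$. For generic values of the other blocks, its fiber lies in a proper algebraic set. So it cannot contain the complement of a proper algebraic set, and it therefore lies in one. Taking all $k\notin\mathcal S$ together gives a nonzero polynomial $f$ on $\mathcal P_{\mathcal S}$ with this property: if $f(P)\ne0$, every uncontrollable factor at $P$ remains one after any single block is changed.

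Fix $P$ with $f(P)\ne0$, and an uncontrollable factor $Y$ at $P$. Pass from $P$ to another point $P'$ by changing the blocks one at a time, in a fixed order. The product of the values of $f$ at the points visited is a polynomial in $P'$, and it is nonzero at $P'=P$. Hence $Y$ is an uncontrollable factor at generic $P'$, and by (F3) at every $P'$.

At $P'=0$, (7) gives $Y_i\Psi=\Psi M_0$ for all $i\in\mathbf d$. By (F1), the first $d$ members of $Y$ coincide, and they vanish if $M_0=0$. ∎

**Lemma 4.** *Let $Y$ be simple, with $Y_b\ne0$ for some index $b$. The space of matrices $\Psi$ satisfying $\Psi N_a=Y_a\Psi$ for all $a$ has dimension at most $\operatorname{rank}N_b$.*

**Proof of Lemma 4:** Choose a row vector $v$ with $vY_b\ne0$. The linear map $\Psi\mapsto v\Psi N_b=vY_b\Psi$ takes this space into the row space of $N_b$. It is injective by (F1). ∎

**Proof of Theorem 1, (i)$\iff$(ii):** The controllable space of (2) lies in the image of $[M(p^1)\ \cdots\ M(p^d)]$ and in the controllable space of $(M_1,\dots,M_q)$. Hence (i) implies (ii), for every $d$.

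Suppose that (ii) holds and (i) fails. Apply Lemma 3 with $M_0=0$ and $\mathcal D_k=\mathbf d$. Then $Y_0=0$, and there are two cases.

*Case 1: $Z_l=0$ for all $l\in\mathcal S$.* This includes $\mathcal S=\emptyset$. Given $P\in\mathcal P_\emptyset$, set the parameters in $\mathcal S$ to zero to obtain $\bar P\in\mathcal P_{\mathcal S}$. A nonzero solution of (7) at $\bar P$ satisfies $\Psi M(\bar p^i)=0$ for all $i$ and $\Psi M_l=0$ for $l\in\mathcal S$. Thus $\Psi M(p^i)=0$ for all $i$. Since $\Psi\mathcal U=0$, the first $n$ columns of $\Psi$ are not all zero. So $[M(p^1)\ \cdots\ M(p^d)]$ has rank less than $n$ for every $P$, contrary to (ii).

*Case 2: some $Z_l\ne0$.* The family $(Z_l)_{l\in\mathcal S}$ is simple. By Lemma 4, the space
$$
\mathcal H=\{\Psi:\ \Psi\mathcal U=0,\ \ \Psi M_l=Z_l\Psi\text{ for all }l\in\mathcal S\} \tag{9}
$$
has dimension at most $r$. For every nonzero $\Psi\in\mathcal H$ there is a $k\notin\mathcal S$ with $\Psi M_k\ne0$. Otherwise $\ker\Psi$ would be a proper subspace containing $\mathcal U$ and invariant under all of $M_1,\dots,M_q$, contrary to strong irreducibility.

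Starting from $\mathcal H$, repeat the following step until the current space is zero. Choose a nonzero $\Psi$ in it, an index $k\notin\mathcal S$ with $\Psi M_k\ne0$, and a mode $i\in\mathcal D_k$ not yet used. Set $p^i=e_k$, and intersect the current space with $\{\Phi:\Phi M_k=0\}$. Each step lowers the dimension, so there are at most $r$ steps. As $|\mathcal D_k|\ge r$, an unused mode is always available. Set the remaining $p^i$ to zero.

At the resulting $P\in\mathcal P_{\mathcal S}$, a solution of (7) belongs to $\mathcal H$ and satisfies $\Psi M(p^i)=0$ for all $i$. It is therefore zero, contrary to Lemma 3.

Both cases are impossible, so (ii) implies (i). ∎

### B. Proof of Theorem 1, (ii)$\iff$(iii)

As in [4], the passage to the graph is by expansion of determinants. The matrices $M_k$ are again $n\times(n+m)$.

**Proof of Theorem 1, (ii)$\iff$(iii):** The columns of $[M(p^1)\ \cdots\ M(p^d)]$ are indexed by a layer and a vertex. Choose $n$ columns and expand their determinant completely. Each nonzero term corresponds to a $d$-layered cover whose layers and start vertices are the chosen ones. The term equals the value of the cover times $\prod_{i,k}(p^i_k)^{c_{ik}}$, where $c_{ik}$ counts the arcs of color $k$ in layer $i$. The coefficients of the $n\times n$ minors are thus the sums of values over the similarity classes. So the generic rank is $n$ exactly when some class of covers is unbalanced.

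For the family $(M_1,\dots,M_q)$, the $v$th entry of (4) is the sum of the weight products of the walks from $n+j$ to $v$ with color sequence $a_1,\dots,a_\ell$. The determinant of $n$ such vectors is therefore the sum of the values of the walk families with the specified start vertices and color sequences. Hence these vectors span the state space exactly when some class of walk families is unbalanced. ∎

### C. Proof of Theorem 2

The following lemma connects the generic rank with $\Delta$. Its case $r=d=1$ is Lovász's theorem on spaces spanned by rank-one matrices [15], a form of matroid intersection. The proof below uses a dimension count instead.

**Lemma 5.** *If $d\ge r$ and $\operatorname{grk}[M(p^1)\ \cdots\ M(p^d)]<n$, then some subspace $\mathcal W$ satisfies*
$$
\dim\mathcal W>(d-r+1)\dim\Gamma(\mathcal W).
$$

**Proof of Lemma 5:** For a subspace $\mathcal L\subset\mathbb C^{1\times(n+m)}$, define the algebraic set
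$$
\mathcal I(\mathcal L)=\{(w,P)\in\mathbb C^{1\times n}\times\mathbb C^{qd}:\ wM(p^i)\in\mathcal L\text{ for all }i\in\mathbf d\}.
$$
By hypothesis, every fiber of $\mathcal I(0)$ over $\mathbb C^{qd}$ has positive dimension. So $\mathcal L=0$ satisfies
$$
\dim\mathcal I(\mathcal L)>qd+(d-r+1)\dim\mathcal L. \tag{10}
$$
Choose $\mathcal L$ of largest dimension satisfying (10), and let
$$
\mathcal W=\{w:\ wM_k\in\mathcal L\text{ for all }k\}.
$$
Then $\mathcal I(\mathcal L)$ is the union of $\mathcal W\times\mathbb C^{qd}$ and the locally closed sets
$$
\mathcal I_k=\{(w,P)\in\mathcal I(\mathcal L):\ wM_k\notin\mathcal L\},\qquad k\in\mathbf q .
$$

Suppose $\dim\mathcal I_k=\dim\mathcal I(\mathcal L)$ for some $k$. Send $(w,P)\in\mathcal I_k$ to the line spanned by $wM_k$ modulo $\mathcal L$. Since $\operatorname{rank}M_k\le r$, this is a morphism into a projective space of dimension at most $r-1$. By the theorem on fiber dimensions [11], it has a fiber $\mathcal F$ with
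$$
\dim\mathcal F\ge\dim\mathcal I(\mathcal L)-(r-1).
$$
On $\mathcal F$, the subspace $\mathcal L'=\mathcal L+\mathbb C\,wM_k$ is constant. The polynomial map
$$
((w,P),t)\mapsto(w,\ p^1+t_1e_k,\dots,p^d+t_de_k)
$$
takes $\mathcal F\times\mathbb C^d$ into $\mathcal I(\mathcal L')$. It is injective, because
$$
wM(p^i+t_ie_k)\equiv t_i\,wM_k\pmod{\mathcal L}
$$
determines $t_i$ from the image point. Therefore
$$
\dim\mathcal I(\mathcal L')\ge\dim\mathcal I(\mathcal L)+d-r+1 .
$$
Since $\dim\mathcal L'=\dim\mathcal L+1$, the space $\mathcal L'$ also satisfies (10), contrary to the choice of $\mathcal L$.

It follows that $\dim\mathcal I(\mathcal L)=\dim\mathcal W+qd$. The lemma now follows from (10) and $\Gamma(\mathcal W)\subset\mathcal L$. ∎

The computational statement rests on a known result about noncommutative rank.

**Proposition 4** [16], [17]**.** *Given rational $N\times N$ matrices $L_1,\dots,L_s$, one can decide in deterministic polynomial time whether some subspace $\mathcal W\subset\mathbb C^{1\times N}$ satisfies $\dim\sum_j\mathcal WL_j<\dim\mathcal W$.*

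**Proof of Theorem 2:** If (2) is controllable, then $[M(p^1)\ \cdots\ M(p^d)]$ has rank $n$. Multiplication by this matrix embeds each $\mathcal W$ in $\Gamma(\mathcal W)^d$, so $d\ge\Delta$. Conversely, take $d=\Delta+r-1\ge r$. By (5) and Lemma 5 the generic rank is $n$, and Theorem 1 gives $\kappa\le d$.

The pair (3) has $\Delta=1$ and $\kappa=r$. The pair $A=0$, $B=p_1I_r$ has $\Delta=\kappa=1$. So both bounds are attained.

Strong irreducibility is decided by growing a basis of vectors (4) with Gaussian elimination. To test whether $\Delta\le c$, where $1\le c\le n$, put $N=c(n+m)$ and apply Proposition 4 to the following matrices:

- for each $k$ and each $i\le c$, the matrix with $M_k$ in the first $n$ rows and the $i$th block of $n+m$ columns, and zeros elsewhere;
- all matrix units whose nonzero entry lies below row $n$.

A subspace not supported on the first $n$ coordinates has total image $\mathbb C^{1\times N}$. A subspace $\mathcal W$ supported there has total image $\Gamma(\mathcal W)^c$. The test thus decides whether (5) holds with $c$ in place of $\Delta$. ∎

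### D. Proof of Theorem 3

The conventions of Section IV-A apply again.

**Proof of Theorem 3:** In the proof of (i)$\iff$(ii), the only property of the sets $\mathcal D_k$ which was used is $|\mathcal D_k|\ge r$. That proof therefore establishes (a).

In (b), controllability of $(M_0,\dots,M_q)$ is necessary because every mode is a linear combination of these matrices. Condition (6) is necessary because a nonzero left null vector of its matrix annihilates the controllable space.

Suppose both conditions hold but no $P$ gives a controllable family. Apply Lemma 3 with $\mathcal D_k=\mathbf d$.

If all $Z_l$ vanish, simplicity forces $Y_0$ to be a $1\times1$ matrix $\lambda$. Taking $P=0$ in (7) shows that $\lambda$ is an eigenvalue of $A_0$. As in Case 1, for every $P$ there is a nonzero row $\Psi$ with $\Psi\mathcal U=0$ and $\Psi(M_0+M(p^i))=\lambda\Psi$ for all $i$. This contradicts (6).

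If some $Z_l\ne0$, add the equation $\Psi M_0=Y_0\Psi$ to the definition (9) of $\mathcal H$. The family $(Y_0;Z_l,\ l\in\mathcal S)$ is simple, so $\dim\mathcal H\le r$ by Lemma 4. Since $(M_0,\dots,M_q)$ is controllable, each nonzero $\Psi\in\mathcal H$ has $\Psi M_k\ne0$ for some $k\notin\mathcal S$. Set $p^1=0$. Then every solution of (7) lies in $\mathcal H$ and satisfies $\Psi M(p^i)=0$ for $i\ge2$. The construction of Case 2, applied to these $d-1\ge r$ modes, leaves no nonzero solution. This contradicts Lemma 3.

For the last assertion, let $r\ge2$, put $\pi=[p_1\ \cdots\ p_r]^{\mathsf T}$, and consider the system with states $x_0\in\mathbb R$ and $v,z\in\mathbb R^r$ given by
$$
\dot x_0=u,\qquad\dot v=p_{r+1}z+\pi u,\qquad\dot z=v-\pi x_0 .
$$
The matrices $M_1,\dots,M_r$ have rank $2$, and $M_{r+1}$ has rank $r$. The vectors $B_0$, $B_k$ and $A_0B_k$, $1\le k\le r$, span the state space. The only eigenvalue of $A_0$ is $0$, and (6) holds because the mode with $\pi=0$ and $p_{r+1}=1$ has full row rank.

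However, any $r$ values $\pi^1,\dots,\pi^r$ lie in an affine hyperplane, say $\alpha\pi^i=\beta$ with $\alpha\ne0$. In each of these modes,
$$
(\alpha z)^{\displaystyle\cdot}=\alpha v-\beta x_0,\qquad(\alpha v-\beta x_0)^{\displaystyle\cdot}=p_{r+1}\,\alpha z .
$$
These two quantities remain zero if they start at zero. So no choice of $r$ modes is controllable. ∎

## V. Conclusion

For linear parameterizations whose coefficient matrices have rank at most $r$, generic rank and strong irreducibility characterize structural controllability with $d$ modes exactly when $d\ge r$. The time-invariant theorem of [4] is the binary case of $r=d=1$. With a known constant part, $r+1$ modes suffice for the corresponding criterion, and this is optimal for $r\ge2$. Three problems are left open:

1. to describe the further obstructions which arise when $d<r$;
2. to decide whether the bound $\kappa\le\Delta+r-1$ can be improved when $\Delta\ge2$;
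3. to find a combinatorial formula for the generic dimension of the controllable space when the rank condition fails.
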